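# Exact Conditions for Epi-Stationarity Sufficiency in Definable Heaviside Composite Minimization

Claude

*Autonomous unpublished manuscript*

Han, Cui and Pang proved that four classes of Heaviside composite constraints, built from convex and piecewise affine functions, define locally convex-like sets. They deduced that epi-stationary points of the corresponding problems are local minimizers. We determine how far these two conclusions extend when the data are continuous and definable in an o-minimal structure, for instance semialgebraic. Among families of such Heaviside terms that contain the piecewise affine ones, we identify (a) the largest family for which epi-stationarity always implies local optimality, and (b) the largest family for which the feasible sets and constrained epigraphs are always locally convex-like. The first family is described by curvature conditions. It contains every definable term $\psi\,\mathbf 1_{(0,\infty)}(\phi)$ with $\nabla^2\psi\succeq0$ and $\psi\nabla^2\phi\succeq0$ almost everywhere on $\{\phi>0\}$. Its feasible sets in $\mathbb R^n$ are locally convex-like outside a set of dimension at most $n-3$, and this bound is attained. No constraint qualification or lower semicontinuity is assumed. Without definability, we extend the theorem of Han, Cui and Pang to piecewise convex multipliers that may change sign, with inner functions whose pieces are convex or concave according to that sign.

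*Key words:* Heaviside functions; epi-stationarity; local convexity-like property; o-minimal structures

---

## 1. Introduction.

A *term* is a function $h=\psi\,\mathbf 1_{(0,\infty)}(\phi)$, where $\psi,\phi:\mathbb R^n\to\mathbb R$ are continuous and $\mathbf 1_{(0,\infty)}$ equals one on $(0,\infty)$ and zero elsewhere. Given a polyhedron $P$, scalars $b_i$ and terms $h_{ij}=\psi_{ij}\mathbf 1_{(0,\infty)}(\phi_{ij})$, we study the problem

$$
\begin{aligned}
&\textbf{minimize}\quad f(x)\triangleq\sum_{j=1}^{J_0}h_{0j}(x)\\
&\textbf{subject to}\quad x\in X\triangleq\Big\{x\in P\ \Big|\ \sum_{j=1}^{J_i}h_{ij}(x)\le b_i,\ i=1,\dots,m\Big\}.
\end{aligned}\tag{1}
$$

If some multipliers $\psi_{ij}$ take negative values, then $f$ need not be lower semicontinuous and $X$ need not be closed.

Building on [3], Han, Cui and Pang [6] introduced a necessary condition for local optimality in (1), called epi-stationarity, and asked when it is sufficient. Their main theorem [6, Theorem 2] says that $X$ is locally convex-like if the $\psi_{ij}$ are convex or piecewise affine and one of the following holds:

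- the $\phi_{ij}$ are convex and the $\psi_{ij}$ are nonnegative;
- the $\phi_{ij}$ are piecewise affine.

In these cases epi-stationarity is equivalent to local optimality [6, Corollary 3]. The proofs write $X$ locally as a finite union of convex sets. An obstacle to going further is that intersections of locally convex-like sets need not be locally convex-like [6, Example 1].

In all the cases above, each term satisfies

$$
\nabla^2\psi(x)\succeq0\quad\text{and}\quad\psi(x)\,\nabla^2\phi(x)\succeq0\qquad\text{for almost every $x$ with $\phi(x)>0$.}\tag{2}
$$

We show that for definable data, (2) alone makes every epi-stationary point a local minimizer. Condition (2) places no restriction at the kinks of the data, although a stationary point may lie there. This result follows from a necessary and sufficient condition on the individual terms. Necessity refers to all problems that can be formed from a family of terms. A single problem may of course have no spurious stationary point for other reasons.

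The local convexity-like property of functions comes from [2, 4]; the global version of the property for sets is known as pseudo-convexity [1]. Among later works, [5] gives a sufficiency result for constant multipliers of one sign. The paper [11] studies local optimizers for constant multipliers of mixed signs and piecewise affine inner functions. The paper [10] relates stationary points to local minimizers for convex functions plus cardinality terms with affine inner maps. For semialgebraic functions, Pham [7] characterizes local minimality at a given point through values on small spheres. We use a value function of that kind in one step of Theorem 1. We know of no earlier necessary and sufficient condition for either conclusion of [6].

### 1.1. Organization and contributions.

Section 2 collects the background. Except in the last statement of (D), all data are assumed definable.

(A) Section 3 treats continuous functions whose Hessian is positive semidefinite almost everywhere. The key fact is that partial minimization over a box preserves this class (Lemma 2).

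(B) Section 4 characterizes the closed sets on which B-stationarity suffices for every linear objective (Theorem 1). It then shows that this property and the local convexity-like property both pass to intersections of possibly non-closed sets, provided they are imposed on the closures of all affine sections (Proposition 1).

(C) Section 5 gives the exact condition for epi-stationarity sufficiency over a family of terms containing the piecewise affine ones (Theorem 2). The test (2) is Corollary 1. For regular smooth $\phi$, Corollary 2 reduces the condition on $\phi$ to one inequality on its zero set.

(D) Section 6 gives the corresponding exact condition for the local convexity-like property (Theorem 3), and measures the gap between the two conditions (Proposition 2 and Example 3). Finally, Theorem 4 extends all cases of [6, Theorem 2] without definability.

## 2. Notations and Background.

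We write $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{bd}$ for closure, interior and boundary. Norms and distances are Euclidean unless indicated. For $\bar z\in\operatorname{cl}S$, the tangent cone $\mathcal T(\bar z;S)$ consists of the limits of $(z^k-\bar z)/\tau_k$ with $z^k\in S$ and $\tau_k\downarrow0$. It is closed and equals $\mathcal T(\bar z;\operatorname{cl}S)$.

A point $\bar z\in S$ is *B-stationary* for a locally Lipschitz, directionally differentiable function $g$ on $S$ if $g'(\bar z;v)\ge0$ for all $v\in\mathcal T(\bar z;S)$. The set $S$ is *locally convex-like* at $\bar z$ if $S\cap\mathcal N\subseteq\bar z+\mathcal T(\bar z;S)$ for some neighborhood $\mathcal N$ of $\bar z$. Replacing $S$ by $\operatorname{cl}S$ affects neither of these properties at $\bar z$, nor the local minimality of $\bar z$ for a continuous function.

For problem (1), let

$$Z\triangleq\{(x,t)\mid x\in X,\ f(x)\le t\}.$$

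A point $\bar x\in X$ is *epi-stationary* if $(\bar x,f(\bar x))$ is B-stationary for $(x,t)\mapsto t$ on $Z$. Local minimizers are epi-stationary [6, Proposition 3]. If $f$ is Lipschitz and directionally differentiable near $\bar x$, then epi-stationarity and B-stationarity coincide [6, Proposition 5].

We fix an o-minimal expansion of the real field, and *definable* refers to it. The reader may substitute "semialgebraic" throughout. Sets and functions obtained from definable ones by first-order formulas, such as closures, infima and limits, are definable. We use the following standard facts [8, 9], with the convention $\dim\emptyset=-\infty$.

- **(F1)** Given $p\ge1$ and finitely many definable subsets of, and functions on, $\mathbb R^N$, there is a finite partition of $\mathbb R^N$ into $C^p$ cells such that each set is a union of cells and each function is $C^p$ on each cell. Cells are connected definable $C^p$ manifolds. They are the graphs of, and the bands between, ordered $C^p$ functions over the cells of such a partition of $\mathbb R^{N-1}$.
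- **(F2)** The members of a definable family of sets have a bounded number of connected components.
- **(F3)** A definable family of nonempty sets has a definable selection. A bounded definable function on $(0,1)$ has a limit at $0$.
- **(F4)** A definable $S\subseteq\mathbb R^N$ satisfies $\dim\operatorname{bd}S<N$, and $\dim(\operatorname{cl}S\setminus S)<\dim S$ if $S\neq\emptyset$. It has dimension less than $N$ if and only if it is nowhere dense, if and only if it has measure zero.
- **(F5)** If $S\subseteq\mathbb R^N$ is definable and $\dim S<N$, there is $e\ne0$ such that every line parallel to $e$ meets $S$ in a finite set. This is the good directions lemma [8, Chapter 7, §4].

In particular, a definable function is $C^p$ outside a closed definable null set. For definable $S$ and $\bar z\in\operatorname{cl}S$, we have

$$
\operatorname{dist}(v,\mathcal T(\bar z;S))=\lim_{\tau\downarrow0}\frac{\operatorname{dist}(\bar z+\tau v,S)}{\tau}.\tag{3}
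$$

Indeed, this holds for every set with a lower limit on the right, and the limit exists by (F3).

## 3. Generically Convex Functions.

**Definition 1.** A function $g:\mathbb R^N\to\mathbb R$ is *generically convex* if it is continuous and definable and $\nabla^2g\succeq0$ almost everywhere. We write $\mathcal F$ for the class of these functions, in any number of variables. □

By (F1), a continuous definable $g$ is in $\mathcal F$ exactly when every nonempty open set contains a ball on which $g$ is convex. In that case $\nabla^2g\succeq0$ throughout every open set on which $g$ is $C^2$. The class contains all definable convex functions and all piecewise affine functions.

Say that a function on $\mathbb R$ has *at most $q$ breakpoints* if it is convex on each component of the complement of some set of at most $q$ points. For fixed $q$, this property passes to finite pointwise limits of sequences. To see this, take a subsequence along which the breakpoints converge in $[-\infty,\infty]$.

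**Lemma 1.**

(a) A continuous definable function is in $\mathcal F$ if and only if its restriction to every line has finitely many breakpoints.

(b) The class $\mathcal F$ is closed under nonnegative linear combinations, finite maxima and minima, and affine substitutions of the variables.

(c) If a definable family $\{g_\rho\}\subseteq\mathcal F$ converges pointwise, as $\rho\to\infty$, to a continuous function $g$, then $g\in\mathcal F$.

*Proof.* (a) If $g$ is $C^2$ near $x$ and $e^\top\nabla^2g(x)e<0$, then $g$ is strictly concave on a segment. This proves the "if" part.

Conversely, let $g\in\mathcal F$ be $C^2$ outside the closed definable null set $\Sigma$, and fix $e\neq0$. By Fubini's theorem, the definable set $\{t\mid x+te\in\Sigma\}$ is null, hence finite, for almost every $x$. By (F2), it then has at most $q$ points, with $q$ independent of $x$. So $t\mapsto g(x+te)$ has at most $q$ breakpoints for a dense set of $x$, and by continuity for all $x$.

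(b) Linear combinations are immediate, and affine substitutions follow from (a). Every nonempty open set contains a ball on which a given finite maximum or minimum agrees with one of its constituents. This proves the remaining assertion.

(c) Fix a line. The points of the line near which the restriction of $g_\rho$ is not convex form a finite set that depends definably on $\rho$. By (F2), their number is bounded. Hence the restriction of $g$ has finitely many breakpoints, and (a) applies. □

The minimizers in the next lemma may all lie in the singular set of $F$. We handle this by eliminating one variable at a time, which reduces the question to the plane.

**Lemma 2.** Let $F\in\mathcal F$ be defined on $\mathbb R^k\times\mathbb R^l$, and let $Q\subseteq\mathbb R^l$ be a nonempty compact box. Then $\mu(y)\triangleq\min_{s\in Q}F(y,s)$ belongs to $\mathcal F$.

*Proof.* The function $\mu$ is continuous and definable. By induction we may assume $l=1$, and by Lemma 1(a) and (b) we may assume $k=1$. We show that every open interval contains a subinterval on which $\mu$ is convex.

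By (F3), choose a definable $\sigma:\mathbb R\to Q$ with $\mu(y)=F(y,\sigma(y))$. Apply (F1) to $F$ and the graph of $\sigma$. The given interval then contains an open interval $I$ such that:

- $\sigma$ is $C^2$ on $I$, and $\sigma''$ is identically zero, everywhere positive or everywhere negative there;
- $F$ is $C^2$ on the two open bands over $I$ adjacent to the graph of $\sigma$.

If $\sigma''=0$, then $\mu|_I$ is the restriction of $F$ to a segment, and Lemma 1(a) applies.

Suppose $\sigma''>0$. Fix $y_0\in I$ and a small open disc $D$ centered at $(y_0,\sigma(y_0))$. The set $G\triangleq\{(y,s)\in D\mid s>\sigma(y)\}$ is open and convex, and it lies in the upper band. Hence $F$ is convex on $G$, and by continuity on $\operatorname{cl}G$. For $y_1,y_2$ near $y_0$, the points $(y_i,\sigma(y_i))$ lie in $\operatorname{cl}G$. Since $Q$ is convex, for $\lambda\in[0,1]$ we get

$$
\begin{aligned}
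\mu(\lambda y_1+(1-\lambda)y_2)&\le F\big(\lambda y_1+(1-\lambda)y_2,\ \lambda\sigma(y_1)+(1-\lambda)\sigma(y_2)\big)\\
&\le\lambda\mu(y_1)+(1-\lambda)\mu(y_2).
\end{aligned}
$$

If $\sigma''<0$, the same argument applies with the lower band. □

Let $\mathcal C$ be the class of sets $\{g\le0\}$ with $g\in\mathcal F$. It contains all closed definable convex sets. By Lemma 1(b), it is closed under finite unions, finite intersections and affine preimages.

**Lemma 3.**

(a) Let $C\in\mathcal C$ be nonempty and $F\in\mathcal F$. If $\mu(y)\triangleq\inf_{z\in C}F(y,z)$ is finite and continuous, then $\mu\in\mathcal F$.

(b) A nonempty closed set $C$ is in $\mathcal C$ if and only if $\operatorname{dist}(\cdot,C)\in\mathcal F$. If $C\in\mathcal C$ and $\pi$ is linear, then $\operatorname{cl}\pi(C)\in\mathcal C$.

(c) Let $\{C_\varepsilon\}_{\varepsilon>0}\subseteq\mathcal C$ be a definable family. If it increases as $\varepsilon\downarrow0$, then $\operatorname{cl}\bigcup_\varepsilon C_\varepsilon\in\mathcal C$. If it decreases as $\varepsilon\downarrow0$, then $\bigcap_\varepsilon C_\varepsilon\in\mathcal C$.

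*Proof.* (a) Write $C=\{g\le0\}$ with $g\in\mathcal F$, and let the box $Q_r=[-r,r]^N$ meet $C$. By compactness,

$$
\min_{z\in C\cap Q_r}F(y,z)=\lim_{\rho\to\infty}\ \min_{z\in Q_r}\big[F(y,z)+\rho\max\{g(z),0\}\big].
$$

The left side is continuous in $y$, so it belongs to $\mathcal F$ by Lemmas 1 and 2. Let $r\to\infty$ and apply Lemma 1(c) again.

(b) Apply (a) with $F(y,z)=\|y-\pi z\|$, taking $\pi$ to be the identity for the first assertion. A closed set is the zero set of its distance function.

(c) The empty set is in $\mathcal C$. If the limit set is nonempty, then in both cases $\operatorname{dist}(\cdot,C_\varepsilon)$ converges pointwise to the distance from it. Now use (b) and Lemma 1(c). □

## 4. Convex-Faced Sets.

We next describe $\mathcal C$ by stationarity and by geometry. As in classical convexity, a *point of local nonconvexity* of a set $B$ is a point $x\in B$ such that no ball centered at $x$ meets $B$ in a convex set.

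**Definition 2.** A *convex-faced body* of an affine subspace $L$ is a definable set $B\subseteq L$ that is the closure of its interior relative to $L$, and whose points of local nonconvexity form a set of dimension at most $\dim L-2$. A set is *convex-faced* if it is a finite union of convex-faced bodies of affine subspaces. □

Thus a convex-faced body may have reentrant edges, but its smooth faces must curve like those of a convex set.

**Theorem 1.** For a closed definable set $C\subseteq\mathbb R^N$, the following are equivalent.

(a) Every B-stationary point of every linear function on $C$ is a local minimizer.

(b) $C\in\mathcal C$.

(c) $C$ is convex-faced.

If they hold, then $\operatorname{cl}\operatorname{int}C$ is a convex-faced body of $\mathbb R^N$, and $C\setminus\operatorname{cl}\operatorname{int}C$ lies in finitely many proper affine subspaces.

*Proof.* We may assume $C\ne\emptyset$ and $N\ge1$.

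*(b) ⇒ (a).* After a translation, suppose that $0\in C$ is not a local minimizer of $c^\top x$ on $C$. Define

$$\mu(r)\triangleq\min_{x\in C}\ \max\{c^\top x,\ \|x\|-r\}.$$

This function is finite and 1-Lipschitz, with $\mu(0)=0$ and $\mu(r)<0$ for $r>0$. By Lemmas 3(a) and 1(a), it is convex on some interval $[0,r_0]$ with $r_0>0$. Hence $\mu(r)\le-\kappa r$ on that interval, where $\kappa=-\mu(r_0)/r_0>0$.

The corresponding minimizers $x_r\in C$ satisfy $\|x_r\|\le r$ and $c^\top x_r\le-\kappa r$. A cluster point $v$ of $x_r/r$ as $r\downarrow0$ is tangent to $C$ at $0$, and $c^\top v\le-\kappa$. So $0$ is not B-stationary.

*(a) ⇒ (b).* It suffices to show that $u\triangleq\frac12\operatorname{dist}(\cdot,C)^2$ is in $\mathcal F$. Let $u$ be $C^3$ near $x_0$. If $x$ is near $x_0$ and $p$ is a nearest point of $C$ to $x$, then $\frac12\|\cdot-p\|^2-u$ is minimized at $x$. Therefore $p=x-\nabla u(x)$.

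Fix $e$. For small $t$, define the $C^2$ curves $v(t)=\nabla u(x_0+te)$ and $p(t)=x_0+te-v(t)$. Being a nearest point, $p(t)$ is B-stationary for $z\mapsto-v(t)^\top z$ on $C$. By (a), the function $s\mapsto v(t)^\top p(s)$ has a local maximum at $s=t$. So $v^\top p'=0$ and $v^\top p''\le0$ for all small $t$. Differentiating the identity gives $(v')^\top p'\ge0$. Since $e=p'+v'$,

$$e^\top\nabla^2u(x_0)e=e^\top v'(0)=p'(0)^\top v'(0)+\|v'(0)\|^2\ge0.$$

*(c) ⇒ (b).* Property (a), and hence (b), is independent of the ambient affine space and of the choice of affine coordinates. Since $\mathcal C$ is closed under finite unions, it suffices to treat a convex-faced body $B$ of $\mathbb R^N$.

By (F5), choose coordinates $(y,t)\in\mathbb R^{N-1}\times\mathbb R$ such that every vertical line meets $\operatorname{bd}B$ in a finite set. With $\mathbf 1_B$ the 0–1 indicator of $B$, let

$$g_\varepsilon(y,t)\triangleq-\int_{-\varepsilon}^{\varepsilon}\mathbf 1_B(y,t+s)\,ds .$$

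This family is definable, because by (F2) the integral is the total length of a bounded number of intervals. For fixed $(y,t)$, the function $\mathbf 1_B$ is continuous at $(y,t+s)$ for all but finitely many $s$. So $g_\varepsilon$ is continuous by dominated convergence.

Apply (F1) to $B$ and its set of points of local nonconvexity, and let $D$ be an open cell of $\mathbb R^{N-1}$. Every cell over $D$ has dimension at least $N-1$, so $B$ is locally convex at each of its points over $D$. Since $B=\operatorname{cl}\operatorname{int}B$, its part over $D$ is a finite union of bands $\alpha_k(y)\le t\le\beta_k(y)$. Here $\alpha_1<\beta_1<\alpha_2<\cdots$ are continuous, and the outermost bounds may be identically infinite. By local convexity of $B$, each finite $\alpha_k$ is locally convex and each finite $\beta_k$ is locally concave. On $D\times\mathbb R$,

$$
g_\varepsilon(y,t)=\sum_k\min\big\{0,\ \max\{\alpha_k(y),t-\varepsilon\}-\min\{\beta_k(y),t+\varepsilon\}\big\}.
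$$

Each summand is the minimum of zero and a locally convex definable function. The sets $D\times\mathbb R$ cover almost all of $\mathbb R^N$, so $g_\varepsilon\in\mathcal F$.

The set $\{g_\varepsilon\le-2\varepsilon\}\in\mathcal C$ consists of the points $(y,t)$ with $\{y\}\times[t-\varepsilon,t+\varepsilon]\subseteq B$. These sets increase as $\varepsilon\downarrow0$, and their union lies between $\operatorname{int}B$ and $B$. Lemma 3(c) gives $B\in\mathcal C$.

*(a) ⇒ (c) and the last assertion.* Put $B=\operatorname{cl}\operatorname{int}C$ and $R=C\setminus B$. Then $R\subseteq\operatorname{bd}C$, so $\dim R<N$. Apply (F1) with $p=2$ to $C$, $B$ and $\operatorname{bd}B$.

For a cell $M\subseteq R$, let $M^\circ=M\setminus\operatorname{cl}(C\setminus M)$. This is the set of points of $M$ near which $C$ coincides with $M$. A point $x\in M^\circ$ is B-stationary for both functions $z\mapsto\pm v^\top z$ whenever $v$ is normal to $M$ at $x$. Applying (a) to a basis of normals shows that $M$ coincides near $x$ with its affine tangent space. So each of the finitely many components of $M^\circ$ lies in a proper affine subspace.

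The union of the sets $M^\circ$ is dense in $R$. Indeed, let $O$ be an open ball that meets $R$ and misses $B$. Among the cells in $R$ that meet $O$, let $M$ have the largest dimension. By (F4), the closures of the others meet $M$ in sets of smaller dimension, so $M^\circ\cap O\ne\emptyset$. It follows that $R\subseteq L_1\cup\dots\cup L_k$ for some proper affine subspaces $L_l$.

Next let $\Gamma$ be the union of $\operatorname{cl}R\setminus R$, the closures of the cells of dimension at most $N-2$, and the sets $\operatorname{cl}M\setminus M$ for cells $M$ of dimension $N-1$. Then $\dim\Gamma\le N-2$. Near a point of $\operatorname{bd}B\setminus\Gamma$, we have $C=B$, and $\operatorname{bd}B$ is a $C^2$ hypersurface. Since $B=\operatorname{cl}\operatorname{int}B$, exactly one side of this hypersurface lies in $B$.

Thus, in suitable affine coordinates, $C$ is locally the epigraph of a $C^2$ function $\alpha$. Each point $(y,\alpha(y))$ is B-stationary for $(y',t)\mapsto t-\nabla\alpha(y)^\top y'$, so (a) gives $\nabla^2\alpha(y)\succeq0$. Hence all points of local nonconvexity of $B$ lie in $\Gamma$, and $B$ is a convex-faced body.

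Finally, $C=B\cup\bigcup_l(C\cap L_l)$. Each $C\cap L_l$ satisfies (b), and hence (a), in a space of lower dimension. Induction on $N$ gives (c). □

The closure of a non-closed set does not determine how it meets other sets. We therefore impose conditions on all affine sections.

**Definition 3.** A definable set $S\subseteq\mathbb R^N$ belongs to $\mathcal G$ if $\operatorname{cl}(S\cap L)$ is convex-faced for every affine subspace $L\subseteq\mathbb R^N$, including $\mathbb R^N$ itself. It belongs to $\mathcal L$ if every such $\operatorname{cl}(S\cap L)$ is locally convex-like at all its points. □

Both classes contain the definable convex sets. Theorem 1 gives $\mathcal C\subseteq\mathcal G$. It also gives $\mathcal L\subseteq\mathcal G$, since a set that is locally convex-like at all its points satisfies Theorem 1(a).

**Proposition 1.** The classes $\mathcal G$ and $\mathcal L$ are closed under finite unions, affine preimages and finite intersections. The class $\mathcal G$ is also closed under linear images and under unions of definable families that increase as $\varepsilon\downarrow0$.

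*Proof.* Finite unions are immediate. If $A$ is affine, then $A^{-1}(S)\cap L$ is affinely isomorphic to $(S\cap A(L))\times\mathbb R^d$ for some $d$, which settles preimages. Increasing unions follow from Lemma 3(c). Linear images follow from Lemma 3(b) and the identity

$$\operatorname{cl}(\pi(S)\cap L)=\operatorname{cl}\pi\big(\operatorname{cl}(S\cap\pi^{-1}(L))\big).$$

For intersections, let $S=S_1\cap S_2\subseteq\mathbb R^N$ and use induction on $N$, the case $N=0$ being trivial. Affine sections of a member of either class remain in that class. So the induction hypothesis covers $S\cap L$ for proper $L$, and only $\operatorname{cl}S$ needs to be examined.

*The class $\mathcal G$.* Let $C=\operatorname{cl}S_1\cap\operatorname{cl}S_2\in\mathcal C$. By Theorem 1, there are proper affine subspaces $L_1,\dots,L_k$ covering $C\setminus\operatorname{cl}\operatorname{int}C$. The sets $\operatorname{cl}S_i\setminus S_i$ are nowhere dense, so $\operatorname{int}C\subseteq\operatorname{cl}S$. Therefore

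$$\operatorname{cl}S=\operatorname{cl}\operatorname{int}C\ \cup\ \bigcup_{l=1}^k\operatorname{cl}(S\cap L_l).$$

This set is convex-faced by Theorem 1 and the induction hypothesis.

*The class $\mathcal L$.* After a translation, let the point under consideration be $0\in\operatorname{cl}S$. By (3) and Lemmas 1(c) and 3(b), the cones $T_i=\mathcal T(0;S_i)$ belong to $\mathcal C$. Hence so does $T=T_1\cap T_2$. We claim that

$$\operatorname{cl}\operatorname{int}T\subseteq\mathcal T(0;S).\tag{4}$$

The set $W_i=\{(v,\tau)\mid\tau>0,\ \tau v\in\operatorname{bd}S_i\}$ is null in $\mathbb R^{N+1}$, so $\dim W_i\le N$. By (F4), the set $Y_i=\{v\mid(v,0)\in\operatorname{cl}W_i\}$ has dimension less than $N$.

Let $v\in T_i\setminus Y_i$. For some ball $O$ around $v$ and some $\tau_0>0$, the connected set $\{\tau w\mid w\in O,\ 0<\tau<\tau_0\}$ misses $\operatorname{bd}S_i$. It meets $S_i$ because $v$ is tangent, so it lies in $S_i$. Consequently every $v\in T\setminus(Y_1\cup Y_2)$ satisfies $\tau v\in S$ for all small $\tau>0$. These vectors are dense in $\operatorname{int}T$, which proves (4).

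By Theorem 1, cover $T\setminus\operatorname{cl}\operatorname{int}T$ by finitely many proper affine subspaces $L_l$. Let $z\in S$ be sufficiently close to $0$. Then $z\in T$, because $S_1,S_2\in\mathcal L$. If $z\in\operatorname{cl}\operatorname{int}T$, then $z\in\mathcal T(0;S)$ by (4). Otherwise $z\in S\cap L_l$ for some $l$. As $z$ is close to $0$ and there are finitely many subspaces, we have $0\in\operatorname{cl}(S\cap L_l)$. The induction hypothesis then gives $z\in\mathcal T(0;S\cap L_l)\subseteq\mathcal T(0;S)$.

Since $\mathcal T(0;S)$ is closed, $\operatorname{cl}S$ is locally convex-like at $0$. □

## 5. Epi-Stationarity Sufficiency.

A term $h=\psi\,\mathbf 1_{(0,\infty)}(\phi)$ is called *definable*, or *piecewise affine*, if both $\psi$ and $\phi$ are. We associate with it a closed set and an open set:

$$
K_h\triangleq\{h\le0\}=\{\phi\le0\}\cup\{\psi\le0\},\qquad U_h\triangleq\{h<0\}=\{\phi>0\}\cap\{\psi<0\}.
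$$

**Definition 4.** A definable term $h$ is *admissible* if:

- **(A1)** $\nabla^2\psi\succeq0$ almost everywhere on $\{\phi>0\}$;
- **(A2)** $K_h$ is convex-faced;
- **(A3)** $\operatorname{cl}(U_h\cap L)$ is convex-faced for every affine subspace $L\subseteq\mathbb R^n$. □

A *problem over* a family $\mathcal H$ of terms is any problem (1) with all $h_{ij}\in\mathcal H$. Every piecewise affine function is a piecewise affine term, with $\phi\equiv1$. So is every constant multiple of

$$\delta_{\bar x}(x)\triangleq\mathbf 1_{(0,\infty)}(\|x-\bar x\|_1).$$

This term lets us add one point to a feasible set. For any function $g$ and $M=|g(\bar x)|$,

$$\{x\mid g(x)+M\delta_{\bar x}(x)\le M\}=\{g\le0\}\cup\{\bar x\}.\tag{5}$$

**Theorem 2.** Let $\mathcal H$ be a family of definable terms on $\mathbb R^n$ that contains all piecewise affine terms. The following are equivalent.

(a) In every problem over $\mathcal H$, the epi-stationary points are exactly the local minimizers.

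(b) Every $h\in\mathcal H$ is admissible.

(c) $\operatorname{epi}h\in\mathcal G$ for every $h\in\mathcal H$.

*Proof.* *(a) ⇒ (b).* Let $h\in\mathcal H$. Suppose $\phi(\bar x)>0$ and $\psi$ is $C^2$ near $\bar x$. Then $\bar x$ is epi-stationary for $h(x)-\nabla\psi(\bar x)^\top x$ on $\mathbb R^n$. It is therefore a local minimizer, which gives (A1). Taking linear objectives with the constraint $h\le0$ gives (A2), by Theorem 1.

For (A3), fix $L$ and $\varepsilon>0$. Let $S_\varepsilon=\{x\in L\mid h(x)\le-\varepsilon\}$ and $\bar x\in\operatorname{cl}S_\varepsilon$. By (5), $S_\varepsilon\cup\{\bar x\}$ is the feasible set of a problem over $\mathcal H$ with $P=L$. Its closure is $\operatorname{cl}S_\varepsilon$. So if $\bar x$ is B-stationary for a linear function on $\operatorname{cl}S_\varepsilon$, it is a local minimizer there. Theorem 1 gives $\operatorname{cl}S_\varepsilon\in\mathcal C$. Since $U_h\cap L=\bigcup_\varepsilon S_\varepsilon$, Lemma 3(c) gives (A3).

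*(b) ⇒ (c).* We first show that $E\triangleq\operatorname{cl}\operatorname{int}(\operatorname{epi}h)$ is a convex-faced body of $\mathbb R^{n+1}$.

Let $\Sigma$ be a closed definable set with $\dim\Sigma\le n-1$ outside which $h$ is $C^2$. We have $h=\psi$ on $\{\phi>0\}$ and $h=0$ on $\operatorname{int}\{\phi\le0\}$, and the union of these open sets is dense. By (A1), $\nabla^2h\succeq0$ outside $\Sigma$. So $E$ is locally convex at each of its points $(x,t)$ with $x\notin\Sigma$.

Let $\Sigma'$ be the union of the sets of points of local nonconvexity of $\operatorname{cl}\operatorname{int}K_h$ and of $\operatorname{cl}U_h$. The latter set is the closure of its interior because $U_h$ is open. So (A2), (A3) and Theorem 1 give $\dim\Sigma'\le n-2$. The set

$$\Gamma\triangleq(\Sigma'\times\mathbb R)\cup\{(x,t)\mid x\in\Sigma,\ t\in\{0,\psi(x)\}\}$$

thus has dimension at most $n-1$. Consider $(x,t)\notin\Gamma$ with $x\in\Sigma$. Near this point, $\operatorname{epi}h$ coincides with

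$$
\begin{cases}
\mathbb R^{n+1}&\text{if }t>\max\{0,\psi(x)\},\\
K_h\times\mathbb R&\text{if }0<t<\psi(x),\\
U_h\times\mathbb R&\text{if }\psi(x)<t<0,\\
\emptyset&\text{if }t<\min\{0,\psi(x)\}.
\end{cases}
$$

In the middle two cases, $E$ coincides locally with $(\operatorname{cl}\operatorname{int}K_h)\times\mathbb R$ and $(\operatorname{cl}U_h)\times\mathbb R$, respectively. Since $x\notin\Sigma'$, in no case is $(x,t)$ a point of local nonconvexity of $E$. Hence $E$ is a convex-faced body, and $E\in\mathcal C$.

We now have the identity

$$
\operatorname{epi}h=(K_h\times\mathbb R_+)\ \cup\ \big(E\cap(\mathbb R^n\times\mathbb R_+)\big)\ \cup\ \big(E\cap(U_h\times\mathbb R)\big).\tag{6}
$$

Indeed, if $h(x)=0$, both sides have fiber $\mathbb R_+$ over $x$. If $h(x)\ne0$, then $h$ is continuous near $x$. The fiber of $E$ is then $[h(x),\infty)$, and so is that of the right side. Since $U_h\in\mathcal G$ by (A3), Proposition 1 and (6) give $\operatorname{epi}h\in\mathcal G$.

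*(c) ⇒ (a).* For a problem over $\mathcal H$, define

$$
W\triangleq\Big\{(x,t,s)\ \Big|\ x\in P;\ \ h_{ij}(x)\le s_{ij}\ \ \forall\,i,j;\ \ \sum_js_{0j}\le t;\ \ \sum_js_{ij}\le b_i\ \ \forall\,i\ge1\Big\}.\tag{7}
$$

By Proposition 1, both $W$ and its projection $Z$ belong to $\mathcal G$. Hence $\operatorname{cl}Z\in\mathcal C$.

Let $\bar x$ be epi-stationary. By Theorem 1, $(\bar x,f(\bar x))$ locally minimizes $t$ on $Z$. So there is $\eta>0$ such that $t\ge f(\bar x)$ whenever $(x,t)\in Z$, $\|x-\bar x\|\le\eta$ and $|t-f(\bar x)|\le\eta$. If $x\in X$ satisfied $\|x-\bar x\|\le\eta$ and $f(x)<f(\bar x)$, then $t=\max\{f(x),f(\bar x)-\eta\}$ would contradict this. Hence $\bar x$ is a local minimizer. The reverse implication holds for every problem. □

The admissible terms thus form the unique largest family of definable terms that contains the piecewise affine ones and for which the conclusion of [6, Corollary 3] holds. To verify admissibility from the data, define

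$$g_+\triangleq\max\{\min\{\phi,\psi\},0\},\qquad g_-\triangleq\min\{\max\{-\phi,\psi\},0\}.\tag{8}$$

Then $K_h=\{g_+\le0\}$ and $U_h=\{g_-<0\}$.

**Corollary 1.** Every definable term satisfying (2) is admissible. Consequently, if all terms of (1) are definable and satisfy (2), then a feasible point is a local minimizer if and only if it is epi-stationary.

*Proof.* Condition (A1) is part of (2). Near almost every point, either $g_+\equiv0$, or $\phi>0$, $\psi>0$ and $g_+$ coincides with one of $\phi$ and $\psi$. So (2) gives $g_+\in\mathcal F$. The same argument with $-\phi$ on $\{\phi>0,\ \psi<0\}$ gives $g_-\in\mathcal F$. Hence $K_h\in\mathcal C$, and $U_h=\bigcup_{\varepsilon>0}\{g_-\le-\varepsilon\}\in\mathcal G$.

Piecewise affine terms satisfy (2). The last statement therefore follows from Theorem 2, applied to the family of all definable terms satisfying (2). □

**Corollary 2.** Let $\psi\in\mathcal F$, and let $\phi$ be continuous and definable. Suppose that near each of its zeros, $\phi$ is $C^2$ with $\nabla\phi\ne0$. Then $h=\psi\,\mathbf 1_{(0,\infty)}(\phi)$ is admissible if and only if

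$$
\psi(x)\,w^\top\nabla^2\phi(x)\,w\ge0\qquad\text{whenever }\phi(x)=0\text{ and }\nabla\phi(x)^\top w=0.\tag{9}
$$

*Proof.* Near a zero $x$ of $\phi$, choose affine coordinates $(y,t)$ with $\partial_t\phi<0$. Then $\{\phi\le0\}$ is locally the epigraph of a $C^2$ function $\alpha$. Differentiating $\phi(y,\alpha(y))=0$ twice gives

$$|\partial_t\phi|\;u^\top\nabla^2\alpha\,u=w^\top\nabla^2\phi\,w,\qquad w=(u,\nabla\alpha^\top u).$$

If $\psi(x)>0$, then $K_h$ is locally the epigraph of $\alpha$. If $\psi(x)<0$, then $\operatorname{cl}U_h$ is locally its hypograph. For admissible $h$, Theorem 1(a) forces $\nabla^2\alpha\succeq0$ in the first case and $\nabla^2\alpha\preceq0$ in the second. This is (9).

Conversely, assume (9). Around any point where $\psi>0$, a small closed ball meets $\{\phi\le0\}$ in a convex set. Around any point where $\psi<0$, a small ball meets $\{\phi>0\}$ in a convex set. For $\varepsilon>0$, put

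$$K_\varepsilon=\{\phi\le0\}\cup\{\psi\le\varepsilon\},\qquad U_\varepsilon=\{\phi>0\}\cap\{\psi\le-\varepsilon\}.$$

It follows that near every point of $\mathbb R^n$, the set $K_\varepsilon$ coincides with a member of $\mathcal C$, and $U_\varepsilon$ coincides with a member of $\mathcal G$. Since Theorem 1(a) is a local property, $K_\varepsilon\in\mathcal C$ and $U_\varepsilon\in\mathcal G$. Finally, $K_h=\bigcap_\varepsilon K_\varepsilon$ and $U_h=\bigcup_\varepsilon U_\varepsilon$, so Lemma 3(c) and Proposition 1 give (A2) and (A3). □

**Example 1.** The term $x_1\mathbf 1_{(0,\infty)}(x_1^3-x_2)$ satisfies (2), because $\psi\nabla^2\phi=\operatorname{diag}(6x_1^2,0)$. Its multiplier changes sign, and its inner function is neither convex nor piecewise affine. The term $-\mathbf 1_{(0,\infty)}(1-\|x\|^2)$ also satisfies (2). In contrast, the term $-\mathbf 1_{(0,\infty)}(x_1^2+x_2^2-1)$ of [6, Example 3] violates (9). □

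**Example 2.** Definability cannot be dropped from Corollary 1. Let $c$ be the Cantor function, extended by $1$ on $[1,\infty)$. Take $\psi(x)=-\int_0^{|x|}c(s)\,ds$ and $\phi\equiv1$. Then $\psi$ is $C^1$ and $\psi''=0$ almost everywhere. Yet the stationary point $0$ is a strict maximizer. □

## 6. The Local Convexity-Like Property.

We turn to the geometric conclusion of [6, Theorem 2]. For definable data, it too can be decided one term at a time.

**Theorem 3.** Let $\mathcal H$ be a family of definable terms on $\mathbb R^n$ that contains all piecewise affine terms. The following are equivalent.

(a) For every problem over $\mathcal H$, the sets $X$ and $Z$ are locally convex-like at all their points.

(b) $\operatorname{epi}h\in\mathcal L$ for every $h\in\mathcal H$.

*Proof.* *(b) ⇒ (a).* By Proposition 1, the set $W$ in (7) belongs to $\mathcal L$. Suppose that $z^k=(x^k,t_k)\in Z$ converges to $\bar z\in Z$, with $z^k-\bar z\notin\mathcal T(\bar z;Z)$ for all $k$.

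Terms are locally bounded. So, along a subsequence, the points $w^k=(z^k,(h_{ij}(x^k))_{i,j})\in W$ converge to some $\bar w\in\operatorname{cl}W$. For large $k$ we have $w^k-\bar w\in\mathcal T(\bar w;W)$. The projection onto $(x,t)$ maps this cone into $\mathcal T(\bar z;Z)$, a contradiction. For $X$, repeat the argument with the bounded sequence $t_k=f(x^k)$ and the projection onto $x$.

*(a) ⇒ (b).* Let $\Lambda\subseteq\mathbb R^{n+1}$ be an affine subspace, and let $L$ be its projection onto $\mathbb R^n$. Either $\Lambda$ is the graph over $L$ of an affine function $\ell$, or $\Lambda=L\times\mathbb R$.

In the first case, $\operatorname{epi}h\cap\Lambda$ is affinely isomorphic to $S=\{x\in L\mid h(x)\le\ell(x)\}$. For $\bar x\in\operatorname{cl}S$, equation (5) shows that $S\cup\{\bar x\}$ is the feasible set of a problem over $\mathcal H$. Hence its closure $\operatorname{cl}S$ is locally convex-like at $\bar x$.

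In the second case, let $F=\operatorname{cl}(\operatorname{epi}h\cap\Lambda)$ and $\bar z=(\bar x,\bar t)\in F$. Consider the problem with $X=L$ and

$$f=h+(\bar t-h(\bar x))(1-\delta_{\bar x}).$$

Then $f=h$ away from $\bar x$, and $f(\bar x)=\bar t$. The set $F$ is stable under increasing $t$, so $\bar z\in Z\subseteq F$.

Let $(x,t)\in\operatorname{epi}h\cap\Lambda$ be close to $\bar z$. If $x\ne\bar x$, then $(x,t)\in Z$, and (a) gives $(x,t)-\bar z\in\mathcal T(\bar z;Z)\subseteq\mathcal T(\bar z;F)$. If $x=\bar x$, the segment from $\bar z$ to $(x,t)$ lies in $F$, so again $(x,t)-\bar z\in\mathcal T(\bar z;F)$. Taking closures shows that $F$ is locally convex-like at $\bar z$. □

The next result bounds the gap between Theorems 2 and 3.

**Proposition 2.** Suppose that all terms defining $X$ are admissible, as is the case when they are definable and satisfy (2).

(a) If $\bar x\in X$ and $\mathcal T(\bar x;X)$ is a finite union of polyhedral cones, then $X$ is locally convex-like at $\bar x$.

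(b) The set $Y$ of points of $X$ at which $X$ is not locally convex-like has dimension at most $n-3$. In particular, it is empty if $n\le2$.

*Proof.* (a) Let $T=\mathcal T(\bar x;X)$. The function $p(x)=-\min_{v\in T}\|x-\bar x-v\|_\infty$ is piecewise affine, and $p'(\bar x;v)=0$ for $v\in T$. By Theorem 2, $\bar x$ locally minimizes $p$ on $X$. Since $p\le0=p(\bar x)$, we obtain $x-\bar x\in T$ for all $x\in X$ near $\bar x$.

(b) A closed definable cone in dimension at most two is a finite union of polyhedral cones. So (a) settles the case $n\le2$.

Let $n\ge3$, and suppose that the definable set $Y$ has dimension at least $n-2$. By (F1), after a permutation of coordinates, $Y$ contains the graph of a definable $C^1$ map $\gamma:O\to\mathbb R^2$, where $O\subseteq\mathbb R^{n-2}$ is an open ball. Let $X'$ be the image of $X\cap(O\times\mathbb R^2)$ under $(y,z)\mapsto(y,z-\gamma(y))$. This map changes tangent cones by linear isomorphisms, and $O\times\{0\}\subseteq X'$.

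For $y\in O$ and $\tau>0$, let $D_\tau(y)$ be the function $z\mapsto\operatorname{dist}((y,\tau z),X')/\tau$ on the closed unit disc. These functions are 1-Lipschitz. By (3), they converge pointwise in $z$, hence uniformly, as $\tau\downarrow0$. For fixed $\tau$, the map $y\mapsto D_\tau(y)$ is continuous in the supremum norm. So for each integer $k\ge1$, the relatively closed sets

$$
A_{k,l}=\{y\in O\mid\|D_\tau(y)-D_{\tau'}(y)\|_\infty\le1/k\ \text{ for all }\tau,\tau'\in(0,1/l]\},\qquad l=1,2,\dots,
$$

cover $O$. By Baire's theorem, there is $y_0$ that, for every $k$, lies in the interior of some $A_{k,l}$. For such $k$ and $l$, for $\tau\le1/l$, and for $y$ near $y_0$,

$$\|D_\tau(y)-D_\tau(y_0)\|_\infty\le2/k+\|D_{1/l}(y)-D_{1/l}(y_0)\|_\infty .$$

It follows that $D_\tau(y_0+\tau u)-D_\tau(y_0)\to0$ for every $u\in\mathbb R^{n-2}$. By (3) and homogeneity, the distance from $(u,z)$ to $\mathcal T((y_0,0);X')$ does not depend on $u$. This cone is therefore the product of $\mathbb R^{n-2}$ and a closed definable planar cone, and so is a finite union of polyhedral cones. By (a), $(y_0,\gamma(y_0))\notin Y$, a contradiction. □

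The following example shows that the bound in (b) is attained. It also shows that Corollary 1 covers problems that cannot be reached through the local convexity-like property.

**Example 3.** Let $b(x,y)=\max_{|a|\le1}(2ay-a^2x)$. This function is convex and positively homogeneous, and it equals $y^2/x$ when $x>0$ and $|y|\le x$. Let $H=\{(x,y)\mid0<x\le\frac14,\ 3x^2<y<4x^2\}$. For $x\le\frac14$, define

$$
g(x,y)=\begin{cases}b(x,y)+\dfrac{(y-3x^2)(y-4x^2)}{x}&\text{if }(x,y)\in H,\\[4pt] b(x,y)&\text{otherwise.}\end{cases}
$$

For $x>\frac14$, put $g(x,y)=g(\frac14,y)$. The correction vanishes on the two parabolas, and $0<b-g\le x^3/4$ on $H$. So $g$ is continuous and semialgebraic.

In the interior of $H$ we have $g=2y^2/x-7xy+12x^3$, and hence

$$g_{yy}=4/x>0,\qquad\det\nabla^2g=239-56\,y/x^2>15.$$

The function $g(\frac14,\cdot)$ has at most two breakpoints. Thus $g\in\mathcal F$, and $X=\operatorname{epi}g\subseteq\mathbb R^3$ is defined by a single term satisfying (2), with $\psi(x,y,t)=g(x,y)-t$ and $\phi\equiv1$.

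The bound on $b-g$ gives $\mathcal T(0;X)=\operatorname{epi}b$. The graph of $g$ over $H$ accumulates at $0$ and lies outside this cone. So $X$ is not locally convex-like at $0$. For $n\ge3$, the set $X\times\mathbb R^{n-3}$ fails to be locally convex-like along $\{0\}\times\mathbb R^{n-3}$. □

We close with a result that needs no definability. Call a function *piecewise convex* if it is continuous and agrees at each point with one of finitely many convex functions $\mathbb R^n\to\mathbb R$. Call a set $S$ *locally star-shaped* at $\bar z\in S$ if it contains the segment $[\bar z,z]$ for all $z\in S$ near $\bar z$. This implies the local convexity-like property at $\bar z$.

**Theorem 4.** Suppose that each term of (1) satisfies the following conditions:

(i) $\psi$ is piecewise convex;

(ii) at each point of $\{\phi>0,\ \psi>0\}$, $\phi$ agrees with one of finitely many convex functions on $\mathbb R^n$;

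(iii) at each point of $\{\phi>0,\ \psi<0\}$, $\phi$ agrees with one of finitely many concave functions on $\mathbb R^n$.

Then $X$ and $Z$ are locally star-shaped at all their points, and the epi-stationary points of (1) are exactly its local minimizers.

*Proof.* Fix $\bar x\in X$, and write $x_\tau=\bar x+\tau(x-\bar x)$. We first show that every piecewise convex $g$ satisfies

$$g(x_\tau)\le\tau g(x)+(1-\tau)g(\bar x)\qquad\text{for all $x$ near $\bar x$ and }\tau\in(0,1].\tag{10}$$

In a small ball around $\bar x$, only pieces with value $g(\bar x)$ at $\bar x$ can agree with $g$. For $x$ in this ball, $q(\tau)=(g(x_\tau)-g(\bar x))/\tau$ is therefore a continuous selection of finitely many continuous nondecreasing functions $q_k$ on $(0,1]$. For $\tau'$ slightly larger than $\tau$, we have $q(\tau')=q_k(\tau')$ for some $k$ with $q_k(\tau)=q(\tau)$, and so $q(\tau')\ge q(\tau)$. A continuous function with this property is nondecreasing. Hence $q(\tau)\le q(1)$, which is (10).

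For each term, $\psi$ and the functions $g_\pm$ in (8) are piecewise convex. Let $\chi(x)=1$ if $h(x)\ne0$, and $\chi(x)=0$ otherwise, so that $h=\chi\psi$. We claim that

$$h(x_\tau)\le\tau h(x)+(1-\tau)\chi(x)\psi(\bar x)\qquad\text{for all $x$ near $\bar x$ and }\tau\in(0,1].\tag{11}$$

There are three cases.

- *$h(x)>0$.* Since $x$ is near $\bar x$, continuity gives $\psi(\bar x)\ge0$. By (10), $h(x_\tau)\le\max\{\psi(x_\tau),0\}\le\tau\psi(x)+(1-\tau)\psi(\bar x)$.
- *$h(x)=0$.* Then $g_+(x)=0$, and continuity gives $g_+(\bar x)=0$. By (10), $g_+(x_\tau)\le0$, so $h(x_\tau)\le0$.
- *$h(x)<0$.* Then $g_-(x)<0$ and $g_-(\bar x)\le0$, so $g_-(x_\tau)<0$ by (10). Thus $h(x_\tau)=\psi(x_\tau)$, and (10) for $\psi$ gives (11).

If $x\in X$, then $\sum_j\chi_{ij}(x)\psi_{ij}(x)\le b_i$ for $i=1,\dots,m$. There are finitely many 0–1 patterns, and the $\psi_{ij}$ are continuous. So for $x\in X$ near $\bar x$, we also have $\sum_j\chi_{ij}(x)\psi_{ij}(\bar x)\le b_i$. Summing (11) over $j$ and using the convexity of $P$ gives $x_\tau\in X$.

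The set $Z$ is a feasible set of the same kind in the variables $(x,t)$, with the added constraint $f(x)-t\le0$. So it too is locally star-shaped. The final assertion follows from [6, Proposition 10], which states that an epi-stationary point $\bar x$ is a local minimizer whenever $Z$ is locally convex-like at $(\bar x,f(\bar x))$. □

The proof is local, so the functions need only be given on an open convex neighborhood of $\bar x$. Every case of [6, Theorem 2] satisfies (i)–(iii). When $\phi$ is convex and $\psi\ge0$, condition (iii) is vacuous. When $\phi$ is piecewise affine, its pieces are both convex and concave.

Table 1 collects the results.

| Condition on each term | Epi-stationary ⇔ local minimizer | Local convexity-like property |
|---|---|---|
| (i)–(iii) of Theorem 4; contains [6, Theorem 2] | yes | $X$ and $Z$ everywhere |
| definable, $\operatorname{epi}h\in\mathcal L$ | yes | $X$ and $Z$ everywhere; largest such family |
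| definable and admissible; contains the definable terms satisfying (2) | yes; largest such family | $X$ outside a set of dimension at most $n-3$; sharp |

**Table 1.** "Largest" refers to families of definable terms that contain all piecewise affine terms.
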